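# Optimal Regret for Parallel Gaussian Process Bandit Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

How much regret must one pay for running experiments in batches? For a payoff function drawn from a Gaussian process, Desautels, Krause and Burdick (2012) bounded the regret of $T$ decisions made in batches of size $B$ by roughly $\sqrt{T\gamma_T\log T}$, where $\gamma_T$ is the maximum information gain, plus an initialization cost superlinear in $B$. We remove the information gain, the logarithm and the initialization. In any fixed dimension, for the squared exponential kernel and for Matérn kernels of every smoothness $\nu>0$, parallel Thompson sampling has expected regret $O(\sqrt T+B)$. This improves the best known bounds even for $B=1$. We prove a matching lower bound for all these kernels except $\nu=2$. For $\nu<2$ we obtain a finer result: the optimal regret on $[0,1]^d$ is $B\,\mathbb E\max f+\Theta(\sqrt T+B^{(\nu+d)/(2\nu+d)})$ whenever $T\ge2B$.

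## 1. Introduction

In laboratory screening, simulation and model tuning, a new experiment must often begin before earlier ones have finished. Desautels et al. (2012) studied this situation with the payoff modeled as a Gaussian process (GP). They showed that, after an initial phase of uncertainty sampling, their GP-BUCB algorithm matches the regret *bound* of sequential GP-UCB (Srinivas et al., 2010) up to a constant factor.

That bound is loose, so a stronger question remains. Can a parallel algorithm match the regret of the *best* sequential algorithm, and for which batch sizes?

We show that it can, precisely when $B=O(\sqrt T)$. The algorithm is ordinary parallel Thompson sampling, which needs no tuning and no knowledge of $T$ or $B$. Our contribution is its analysis, together with lower bounds. The analysis avoids the information gain. It shows instead that each stretch of fresh feedback contracts the expected regret by a constant factor, up to an additive error of the parametric order.

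**Related Work** Parallel Thompson sampling was proposed by Hernández-Lobato et al. (2017) and Kandasamy et al. (2018). The latter proved expected regret bounds in terms of $\gamma_T$, using the same kind of initialization as GP-BUCB. For a fixed payoff function of bounded norm in the reproducing kernel Hilbert space (RKHS), Vakili et al. (2023) obtained $\tilde O(\sqrt{T\gamma_T}+B)$ by elimination. In that setting, Takeno & Iwazaki (2026b) removed the initialization from Thompson sampling, with an additive term still superlinear in $B$.

Bounds below $\sqrt{T\gamma_T}$ are known for sequential selection under a GP prior. In one dimension, Scarlett (2018) proved $O(\sqrt{T\log T})$ and $\Omega(\sqrt T)$ for smooth kernels. Wang et al. (2022) proved $O(\sqrt T\log T)$ and $\Omega(\sqrt{T/\log T})$ for Brownian motion. In general dimension, Iwazaki (2025) and Takeno & Iwazaki (2026a) obtained $\tilde O(\sqrt T)$ with high probability for the squared exponential (SE) kernel and for $\nu>2$.

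The closest result is that of Zheng (2026). It gives expected regret $O(\sqrt T\log\log T)$ for the SE kernel, with an $\Omega(\sqrt T)$ lower bound, and $\sqrt{T\log T}$ up to iterated logarithms for $\nu>2$. For $\nu\le2$ in general dimension, we know of no earlier bound of order $T^{1/2+o(1)}$. Table 1 summarizes the comparison.

*Table 1. Regret under a GP prior. The first row holds with high probability under the hypotheses of that paper, with current bounds on $\gamma_T$ inserted. The other rows hold in expectation.*

| | SE | Matérn |
|---|---|---|
| Desautels et al. (2012) | $O(\sqrt{T\log^{d+2}T}+B\,\mathrm{polylog}\,B)$ | $T^{\frac{\nu+d}{2\nu+d}+o(1)}+B^{1+\frac d{2\nu}+o(1)}$ |
| Zheng (2026), $B=1$ | $O(\sqrt T\log\log T)$ | $\sqrt{T\log T}\,(\log\log T)^{O(1)}$, for $\nu>2$ |
| Theorem 1 | $O(\sqrt T+B)$ | $O(\sqrt T+B)$, for all $\nu>0$ |

## 2. Problem Statement and Background

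The decision set $D\subseteq[0,1]^d$ is nonempty and compact, and may be finite. Decision $x_t\in D$ yields $y_t=f(x_t)+\varepsilon_t$, where the $\varepsilon_t$ are i.i.d. $\mathcal N(0,\lambda)$, $\lambda>0$, and independent of $f$. Let $x^*$ maximize $f$ over $D$. It is almost surely unique by Lemma 5. Write
$$f^*=f(x^*),\qquad \Delta(x)=f^*-f(x)\ \ (x\in D),\qquad r_t=\Delta(x_t),\qquad R_T=\sum_{t\le T}r_t .$$
Expectations are over $f$, the noise and the algorithm.

**The Problem: Parallel / Delayed Selection** We use the feedback model of Desautels et al. A deterministic map satisfies $\max\{t-B,0\}\le \mathrm{fb}[t]\le t-1$. The decision $x_t$ is a function of $y_1,\dots,y_{\mathrm{fb}[t]}$ and of independent internal randomness. We call the batch map $\mathrm{fb}[t]=\lfloor (t-1)/B\rfloor B$ and the delay map $\mathrm{fb}[t]=\max\{t-B,0\}$ *standard*.

**Modeling $f$ via Gaussian Processes** The payoff is a continuous centered GP on $\mathbb R^d$ with known kernel
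$$k(x,x')=\int e^{i\omega\cdot(x-x')}S(\omega)\,d\omega,\qquad k(x,x)=1 .$$
The Matérn kernel has $S\propto(2\nu/\ell^2+|\omega|^2)^{-\nu-d/2}$, and the SE kernel has $S\propto e^{-\ell^2|\omega|^2/2}$. *For the SE kernel, $\nu$ denotes any fixed number with $\nu\ge d+2$.* In both cases
$$S(\omega)\le C(1+|\omega|)^{-2\nu-d}. \tag{1}$$
Set $\kappa=d/\nu$ and $\alpha=\nu/(2\nu+d)$, so that $\kappa\alpha=1-2\alpha$. Constants $c,C>0$ may change from line to line. They depend only on $k,d,\nu,\lambda$, and never on $D,T,B$ or fb.

Let $H$ be the RKHS of $k$, with norm $\|\cdot\|$, and put $k_x=k(\cdot,x)$. Let $\mathcal F_n$ be generated by $(x_s,y_s)_{s\le n}$. Given $\mathcal F_n$, the function $f$ is a GP with mean $\mu_n$, covariance $k_n$ and variance
$$\sigma_n^2(x)=\min_{w\in\mathbb R^n}\Big\{\Big\|k_x-\sum_{s\le n}w_sk_{x_s}\Big\|^2+\lambda|w|^2\Big\}. \tag{2}$$
The covariance $k_n$ is *dominated* by $k$, meaning that $k-k_n$ is positive semidefinite. Its RKHS is $H$ with the norm
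$$\|\psi\|_n^2=\|\psi\|^2+\lambda^{-1}\sum_{s\le n}\psi(x_s)^2. \tag{3}$$

## 3. The Parallel Thompson Sampling Algorithm

> **Algorithm 1** (Hernández-Lobato et al., 2017; Kandasamy et al., 2018)
>
> For $t=1,2,\dots$:
> 1. Using fresh randomness, draw a function from the posterior given $\mathcal F_{\mathrm{fb}[t]}$.
> 2. Let $x_t$ be its maximizer over $D$.

Let $\pi_n$ be the conditional law of $x^*$ given $\mathcal F_n$. Given $f$ and $\mathcal F_{t-1}$, the decision $x_t$ has law $\pi_{\mathrm{fb}[t]}$. Moreover, $\mathbb E\int f\,d\pi_n=\mathbb E\int\mu_n\,d\pi_n=\mathbb E\mu_n(x^*)$. As in Russo & Van Roy (2014), this gives
$$\mathbb Er_t=a_{\mathrm{fb}[t]},\qquad\text{where}\quad a_n:=\mathbb E\int\Delta\,d\pi_n=\mathbb E\,(f-\mu_n)(x^*). \tag{4}$$
Thus only the posterior error at the optimum matters, and no confidence band over the whole domain is needed.

## 4. Regret Bounds

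The analysis has three steps. Nearly optimal decisions occupy few cells of a grid. Within each cell, the algorithm learns the optimal payoff quickly regardless of delay. Together these facts make $a_n$ contract. The lemmas are proved in Appendices A and B.

**Counting Nearly Optimal Cells** For $\epsilon>0$, let $\mathcal Q(\epsilon)$ partition $[0,1]^d$ into $\lceil\epsilon^{-1/\nu}\rceil^d$ equal cubes, called *cells*, with a fixed convention for boundaries. Their side $h\le 1$ satisfies $h^\nu\le\epsilon$, and $h\ge\epsilon^{1/\nu}/2$ if $\epsilon\le1$. Hence, for $\eta\le\epsilon$,
$$\text{a cell of }\mathcal Q(\epsilon)\text{ meets at most }C(\epsilon/\eta)^\kappa\text{ cells of }\mathcal Q(\eta). \tag{5}$$
Let $N(\epsilon)$ be the number of cells of $\mathcal Q(\epsilon)$ that meet $\{\Delta<\epsilon\}$.

**Lemma 1.** *For all $\epsilon>0$, $\mathbb EN(\epsilon)\le C$.*

Related counts were obtained by Grill et al. (2018) for Brownian motion and by Zheng (2026) for smooth kernels. Our proof for Matérn kernels needs neither a Markov property nor derivatives of $f$.

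**Learning from Stale Decisions** Fix $0\le m<n$, and let $L$ be the number of rounds $s\le n$ with $\mathrm{fb}[s]\ge m$. Assume $L\ge1$.

**Lemma 2.** *Under Algorithm 1, for every Borel subset $A$ of a cell of side $h$,*
$$\mathbb E\big[\sigma_n^2(x^*)\mathbf 1_A(x^*)\,\big|\,\mathcal F_m\big]\le C\big(h^{2\nu}\pi_m(A)+1/L\big).$$

This replaces the usual bound on a sum of posterior variances. It contains no logarithm, and it holds even if all $L$ decisions belong to one batch.

**Lemma 3.** *Under Algorithm 1:*

1. *$a_n\le\frac14a_m+C/\sqrt L$, for $m,n,L$ as above;*
2. *$a_n\le Cn^{-\alpha}$ for every $n\ge1$.*

**The Main Result** The second inequality controls the first few batches, and the first takes over afterwards.

**Theorem 1.** *Let $k$ be the SE kernel or a Matérn kernel with any $\nu>0$. For every compact $D\subseteq[0,1]^d$, every feedback map with delay at most $B$, and every $T\ge B$, Algorithm 1 satisfies*
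$$\mathbb ER_T\le\mathbb ER_B+C\Big(\sqrt T+B^{\frac{\nu+d}{2\nu+d}}\Big).$$
*Here $\mathbb ER_B=B\,\mathbb Ef^*$ for the standard maps, and $\mathbb ER_B\le2B\,\mathbb Ef^*$ always. In particular,*
$$\mathbb ER_T\le C(\sqrt T+B).$$

*Proof.* We show by induction that, for a suitable constant $C_1$,
$$a_n\le C_1\big(n^{-1/2}+B^{2-\alpha}n^{-2}\big)\qquad(n\ge1).$$
For $n<4B$ this follows from Lemma 3(2), because $n^{2-\alpha}\le16B^{2-\alpha}$. For $n\ge4B$, take $m=\lceil n/2\rceil$. Every $s\ge m+B$ has $\mathrm{fb}[s]\ge m$, so $L\ge n-m-B+1\ge n/4$. Lemma 3(1) gives
$$a_n\le\tfrac14C_1\big(\sqrt2\,n^{-1/2}+4B^{2-\alpha}n^{-2}\big)+2Cn^{-1/2},$$
which closes the induction if $C_1\ge4C$.

Using Lemma 3(2) once more,
$$a_n\le C\big(n^{-1/2}+\min\{n^{-\alpha},\,B^{2-\alpha}n^{-2}\}\big).$$
The right side decreases in $n$. For $t>B$ we have $\mathrm{fb}[t]\ge t-B\ge1$, so by (4) its value at $n=t-B$ bounds $\mathbb Er_t$. Summing over $B<t\le T$ gives $C(\sqrt T+B^{1-\alpha})$.

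Finally, $\mathbb Er_t=\mathbb Ef^*$ when $\mathrm{fb}[t]=0$, and in all cases $\mathbb Er_t\le\mathbb E[\max_Df-\min_Df]=2\mathbb Ef^*\le C$. ∎

For the SE kernel, $\nu$ is arbitrarily large, so the exponent $(\nu+d)/(2\nu+d)$ can be taken arbitrarily close to $1/2$.

By Markov's inequality, $R_T\le C(\sqrt T+B)/\delta$ with probability at least $1-\delta$, for each $T$. At fixed confidence this improves the dependence on both $T$ and $B$ in Theorems 1 and 2 of Desautels et al. Their dependence on $1/\delta$ is logarithmic, however, which Thompson sampling cannot achieve in general (Takeno & Iwazaki, 2026a). Their results also cover other kernels and fixed RKHS functions, which ours do not. Over an RKHS ball, the rate $\sqrt T$ is impossible for these kernels (Scarlett et al., 2017).

## 5. Lower Bounds

**Theorem 2.** *Let $D=[0,1]^d$ and let the feedback map be standard. Every algorithm satisfies the following.*

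1. *For the SE kernel or a Matérn kernel with $\nu\ne2$, and all $T\ge B$,*
$$\mathbb ER_T\ge c(\sqrt T+B).$$
2. *For a Matérn kernel with $\nu<2$, and all $T\ge2B$,*
$$\mathbb ER_T\ge B\,\mathbb Ef^*+c\Big(\sqrt T+B^{\frac{\nu+d}{2\nu+d}}\Big).$$

The proof is in Appendix C. For smooth kernels, the $\sqrt T$ term goes back to Scarlett (2018); see Zheng (2026) for general dimension. We include a short proof of that case for completeness. The new case is $\nu<2$.

In that case each term of Theorem 1 is necessary. The first batch is chosen blindly and costs $B\,\mathbb Ef^*$. The second relies on a nonadaptive design and costs order $B^{(\nu+d)/(2\nu+d)}$. Noise costs order $\sqrt T$ even with immediate feedback.

## 6. Conclusions

Under SE and Matérn priors, parallel Thompson sampling has expected regret $O(\sqrt T+B)$. On the cube, and apart from $\nu=2$, this is optimal. Parallel selection therefore matches the best sequential regret up to a constant exactly when $B=O(\sqrt T)$. We have not proved the matching lower bound at $\nu=2$, and our constants grow at least exponentially with the dimension.

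## Appendix A. Gaussian Tools

Call a random variable $Z\ge0$ *light* if $\mathbb E\exp(Z^2/C)\le e$. Sums of two light variables are light, with a larger constant. If an event $E$ has probability $p$, Jensen's inequality on $E$ gives
$$\mathbb E[Z^2\mathbf 1_E]\le Cp\log(e/p). \tag{6}$$
We also use this definition and inequality conditionally on a $\sigma$-field. We rely on two standard facts.

**Chaining** (Dudley's bound and the Borell–TIS inequality; Adler & Taylor, 2007). Fix $\beta=\min\{\nu/2,1\}$. Let $X$ be a continuous centered GP on $[0,1]^d$ with $\mathbb EX(u)^2\le C$ and $\mathbb E(X(u)-X(u'))^2\le C|u-u'|^{2\beta}$. Then $\sup|X|$ is light.

**Cameron–Martin formula** (Bogachev, 1998). If $g$ is a continuous GP and $\psi$ has norm $v$ in the RKHS of its covariance, there is $W\sim\mathcal N(0,v^2)$ such that, for every measurable set $\mathcal E$ of functions,
$$\mathbb P(g\pm\psi\in\mathcal E)=\mathbb E\big[\mathbf 1_{\mathcal E}(g)\,e^{\pm W-v^2/2}\big].$$
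Two applications of Cauchy–Schwarz give
$$\mathbb P(g\in\mathcal E)^2\le e^{v^2}\,\mathbb P(g+\psi\in\mathcal E)\,\mathbb P(g-\psi\in\mathcal E), \tag{7}$$
$$\mathbb P(g\pm\psi\in\mathcal E)^2\le e^{v^2}\,\mathbb P(g\in\mathcal E). \tag{8}$$
Such shift inequalities are familiar from the study of persistence probabilities (Aurzada & Dereich, 2013).

Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals $1$ on $|x|_\infty\le1/2$ and $0$ on $|x|_\infty\ge1$. Put $\chi_{z,h}=\chi((\cdot-z)/h)$. For a Matérn kernel, $\|\psi\|^2\le C\int|\hat\psi(\omega)|^2(1+|\omega|)^{2\nu+d}d\omega$. A change of variables gives
$$\|\chi_{z,h}\|\le Ch^{-\nu}\qquad(h\le1). \tag{9}$$

The next lemma says that the problem on one cell has bounded dimension. Partitioning the domain for this purpose follows Janz et al. (2020).

**Lemma 4.** *Let $Q$ be a cell of side $h$.*

1. *There is a subspace $V\subset H$ of dimension at most $C$ such that $\operatorname{dist}(k_x,V)\le Ch^\nu$ for all $x\in Q$.*
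2. *Let $g$ be a continuous centered GP with standard deviation $\sigma(x)$ and covariance dominated by $k$. Then $\sup_{x\in Q}|g(x)|/(\sigma(x)+h^\nu)$ is light.*

*Proof.* Write $\bar Q=z+h[0,1]^d$, and set $q=\lfloor\nu\rfloor+1$ and $M=q^d$. Fix a tensor grid $u_1,\dots,u_M$ in $[0,1]^d$ with Lagrange polynomials $\Lambda_1,\dots,\Lambda_M$. Define
$$X(u)=g(z+hu)-\sum_j\Lambda_j(u)g(z+hu_j),\qquad \Phi_u(w)=e^{iw\cdot u}-\sum_j\Lambda_j(u)e^{iw\cdot u_j}.$$
Interpolation reproduces polynomials of degree less than $q$. By Taylor's theorem, $|\Phi_u|+|\nabla_u\Phi_u|\le C|w|^q$ for $|w|\le1$. For $|w|>1$ we have $|\Phi_u|\le C$ and $|\nabla_u\Phi_u|\le C|w|$. Hence both $|\Phi_u|$ and $|\Phi_u-\Phi_{u'}|/|u-u'|^\beta$ are at most $C\min\{|w|^q,|w|^\beta\}$. Since $\beta<\nu<q$,
$$\int\min\{|h\omega|^{2q},|h\omega|^{2\beta}\}\,|\omega|^{-2\nu-d}\,d\omega=Ch^{2\nu}.$$
By domination and (1), the process $X/h^\nu$ satisfies the hypotheses of the chaining bound.

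For $g=f$, the variance of $X(u)$ equals $\|k_{z+hu}-\sum_j\Lambda_j(u)k_{z+hu_j}\|^2$. This proves part 1.

For part 2, the interpolant at $x$ can be written as $\langle b(x),\xi\rangle$ with $\xi\sim\mathcal N(0,I_M)$. Its standard deviation is $|b(x)|\le\sigma(x)+Ch^\nu$. The supremum in the statement is thus at most $C|\xi|+\sup|X|/h^\nu$, which is light. ∎

The next lemma makes quantitative the uniqueness of the maximizer (Kim & Pollard, 1990) and the quadratic growth used by de Freitas et al. (2012). Zheng (2026) reports a related diameter bound due to Ota.

**Lemma 5.** *There is a random variable $\Gamma$ with $\mathbb P(\Gamma>u)\le C/u$ for all $u>0$, such that $|x-x^*|^2\le\Gamma\Delta(x)$ for every $x\in D$ and every maximizer $x^*$.*

*Proof.* Let $\|\psi\|=1$, so that $|\psi|\le1$. Write $f=f^\circ+\xi\psi$, with $\xi\sim\mathcal N(0,1)$ independent of $f^\circ$. The function $F(\theta)=\max_D(f^\circ+\theta\psi)$ is convex and 1-Lipschitz. Hence $F''$ is a positive measure of mass at most $2$. Let
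$$M_\psi=\sup_{v>0}\frac{F''((\xi-v,\xi+v))}{2v}.$$
By the Hardy–Littlewood inequality, the maximal function of $F''$ exceeds $u$ on a set of length at most $6/u$. Conditioning on $f^\circ$ gives $\mathbb P(M_\psi>u)\le3/u$.

For every $v>0$, evaluating one maximum at $x$ and the other at $x^*$ gives
$$v|\psi(x)-\psi(x^*)|-\Delta(x)\le F(\xi+v)+F(\xi-v)-2F(\xi)\le2v^2M_\psi.$$
Optimizing over $v$ yields $|\psi(x)-\psi(x^*)|^2\le8M_\psi\Delta(x)$.

It remains to sum this over a finite family in $H$, normalized, that satisfies $|x-x'|^2\le C\sum_\psi|\psi(x)-\psi(x')|^2$ on the cube. For Matérn kernels, take smooth compactly supported extensions of the coordinate functions. For the SE kernel, take $k(\cdot,0)$ and $k(\cdot,e_i)$, $i\le d$. These are bounded away from zero on the cube, and the $i$th coordinate of $x$ equals $\frac12+\ell^2\log(k(x,e_i)/k(x,0))$. ∎

## Appendix B. Proofs for Section 4

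### Proof of Lemma 1

For $\epsilon\ge1$ we have $N(\epsilon)=1$. Let $\epsilon<1$, and let $h$ be the side of the cells of $\mathcal Q(\epsilon)$.

*Matérn kernels.* For a cell $Q$ that meets $D$ and has center $z$, put
$$\psi=\epsilon\chi_{z,h},\qquad Q^+=z+(-h,h)^d,\qquad \mathcal E=\Big\{g:\sup_{Q\cap D}g>\max_Dg-\epsilon\Big\}.$$
By (9), $\|\psi\|\le C$. We examine the two shifts in (7).

- If $f-\psi\in\mathcal E$, then $\sup_{Q\cap D}f>\max_D(f-\psi)$. Since $\psi$ vanishes outside $Q^+$, this forces $x^*\in Q^+$.
- If $f+\psi\in\mathcal E$, then $\sup_{Q\cap D}f>\max_D(f+\psi)-2\epsilon\ge f^*-2\epsilon$.

Therefore
$$\mathbb P(Q\text{ meets }\{\Delta<\epsilon\})\le C\sqrt{\mathbb P(x^*\in Q^+)\;\mathbb P(Q\text{ meets }\{\Delta<2\epsilon\})}. \tag{10}$$
A point lies in at most $2^d$ of the sets $Q^+$. Summing over $Q$, and using Cauchy–Schwarz and (5), we obtain
$$\mathbb EN(\epsilon)\le C_0\sqrt{\mathbb EN(2\epsilon)}$$
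for a constant $C_0\ge1$. Induction on $\lceil\log_2(1/\epsilon)\rceil$ gives $\mathbb EN(\epsilon)\le C_0^2$.

*SE kernel.* If $\Gamma\epsilon\le h^2$, Lemma 5 gives $N(\epsilon)\le C$. In all cases $N(\epsilon)\le h^{-d}$. Thus $\mathbb EN(\epsilon)\le C+C\epsilon h^{-d-2}\le C$, because $\nu\ge d+2$. ∎

### Proof of Lemma 2

We insert explicit weights into (2). They are regularized importance weights, as in kernel quadrature (Bach, 2017). Since (2) holds pathwise, the weights may depend on $x^*$.

Let $I=\{s\le n:\mathrm{fb}[s]\ge m\}$, $\tau=1/L$ and $\phi(x)=k_x\mathbf 1_A(x)$. For $s\in I$, define
$$\Sigma_s=\int\phi\otimes\phi\,d\pi_{\mathrm{fb}[s]},\qquad u_s=(\Sigma_s+\tau)^{-1}\phi(x^*),\qquad v_s=\langle u_s,\phi(x_s)\rangle.$$
Take $w_s=\tau v_s$ for $s\in I$, and $w_s=0$ otherwise. Since $\phi(x^*)=\tau u_s+\Sigma_su_s$ and $v_sk_{x_s}=v_s\phi(x_s)$,
$$\phi(x^*)-\sum_sw_sk_{x_s}=\frac1L\sum_{s\in I}\tau u_s+\frac1L\sum_{s\in I}\big(\Sigma_su_s-v_s\phi(x_s)\big).$$

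Let $\mathcal G_s$ be generated by $f$ and $\mathcal F_s$. Then $u_s$ and $\Sigma_s$ are $\mathcal G_{s-1}$-measurable, and $x_s$ has law $\pi_{\mathrm{fb}[s]}$ given $\mathcal G_{s-1}$. The terms of the last sum are therefore bounded martingale differences. As $\|\phi\|\le1$, their conditional second moments are at most
$$\mathbb E[v_s^2\mid\mathcal G_{s-1}]=\langle u_s,\Sigma_su_s\rangle.$$
Write $\mathbb E_m$ for expectation given $\mathcal F_m$, and note that $\mathcal F_m\subseteq\mathcal F_{\mathrm{fb}[s]}\subseteq\mathcal G_{s-1}$. Applying convexity to the first sum and orthogonality to the second,
$$\begin{aligned}
\mathbb E_m[\sigma_n^2(x^*)\mathbf 1_A(x^*)]
&\le\tau^2\sum_{s\in I}\mathbb E_m\big[2\tau\|u_s\|^2+(2+\lambda)\langle u_s,\Sigma_su_s\rangle\big]\\
&\le(2+\lambda)\tau^2\sum_{s\in I}\mathbb E_m\big\langle\phi(x^*),(\Sigma_s+\tau)^{-1}\phi(x^*)\big\rangle\\
&=(2+\lambda)\tau^2\sum_{s\in I}\mathbb E_m\operatorname{tr}\big[\Sigma_s(\Sigma_s+\tau)^{-1}\big].
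\end{aligned}$$
The last step uses that $x^*$ has law $\pi_{\mathrm{fb}[s]}$ given $\mathcal F_{\mathrm{fb}[s]}$.

The operator in the trace is bounded above both by the identity and by $\Sigma_s/\tau$. Use the first bound on the space $V$ of Lemma 4 and the second on $V^\perp$. The trace is then at most $C+C\tau^{-1}h^{2\nu}\pi_{\mathrm{fb}[s]}(A)$. Since $\mathbb E_m\pi_{\mathrm{fb}[s]}(A)=\pi_m(A)$ and $|I|=1/\tau$, the claim follows. ∎

### Proof of Lemma 3(1)

*Step 1: a bound for one set.* Define the random measure
$$\rho(A)=\mathbb E_m\big[|(f-\mu_n)(x^*)|\,\mathbf 1_A(x^*)\big].$$
By (4), $a_n\le\mathbb E\rho([0,1]^d)$. Let $A$ lie in a cell of side $h$, and write $p=\pi_m(A)$. By Lemma 4(2), on that cell $|f-\mu_n|\le Z(\sigma_n+h^\nu)$, where $Z$ is light given $\mathcal F_n$ and hence given $\mathcal F_m$. Put $\zeta=\alpha/4$. Cauchy–Schwarz, (6) and Lemma 2 give
$$\rho(A)\le C\sqrt{p\log(e/p)}\sqrt{h^{2\nu}p+1/L}\le C\big(h^\nu p^{1-\zeta}+L^{-1/2}p^{1/2-\zeta}\big). \tag{11}$$
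There are countably many cells in total, and they generate a countable algebra of sets. Almost surely, (11) holds simultaneously for all cells and all their subsets in this algebra. We may therefore apply it to a partition that depends on $f$.

*Step 2: the partition.* Let $\epsilon_j=2^j(a_m+L^{-1/2})$ for $j\ge0$. Let $U_j$ be the union of the cells of $\mathcal Q(\epsilon_j)$ that meet $\{\Delta<\epsilon_j\}$, and let $V_j=U_j\setminus\bigcup_{i<j}U_i$. Once $\epsilon_j\ge1$, the set $U_j$ is the whole cube. So the $V_j$ form a finite partition.

For $j\ge1$, we have $\Delta\ge\epsilon_{j-1}$ on $V_j\cap D$. By (4) and Markov's inequality, $P_j=\pi_m(V_j)$ satisfies
$$\mathbb EP_j\le\bar P_j:=2^{1-j},$$
and this also holds for $j=0$.

Fix $b\in(0,1)$, to be chosen below, and set $\eta_j=b\,2^{-j\alpha}\epsilon_j$. Cut $V_j$ into $K_j$ nonempty pieces along the cells of $\mathcal Q(\eta_j)$. By (5) and Lemma 1,
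$$\mathbb EK_j\le\bar K_j:=Cb^{-\kappa}2^{j(1-2\alpha)}.$$

*Step 3: summation.* For $0<\theta<1$, concavity and Hölder's inequality give
$$\mathbb E\sum_{\text{pieces }A\text{ of }V_j}\pi_m(A)^\theta\le\mathbb E\big[K_j^{1-\theta}P_j^\theta\big]\le\bar K_j^{1-\theta}\bar P_j^\theta.$$
Apply this to both terms of (11). Since $\kappa\zeta\le1/4$, we have $(\bar K_j/\bar P_j)^\zeta\le Cb^{-1/4}2^{j\alpha/2}$. Hence
$$\begin{aligned}
\mathbb E\rho(V_j)&\le C\Big(\eta_j\bar P_j+\sqrt{\bar K_j\bar P_j/L}\Big)(\bar K_j/\bar P_j)^\zeta\\
&\le C\,2^{-j\alpha/2}\big(b^{3/4}\epsilon_0+b^{-\kappa/2-1/4}L^{-1/2}\big),
\end{aligned}$$
with $C$ independent of $b$. Sum over $j$, and choose the constant $b$ so that the coefficient of $\epsilon_0$ is at most $1/4$. ∎

### Proof of Lemma 3(2)

We first prove a statement that is also needed for the lower bounds. It controls the bias from selecting a cell by the entropy of the selection, an idea of Russo & Zou (2016).

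**Lemma 6.** *Suppose that, given a $\sigma$-field $\mathcal F$, the function $f$ is a GP with standard deviation $\sigma$ and covariance dominated by $k$. Let $\pi$ be the conditional law of $x^*$, and assume $\mathbb E\sigma^2(x^*)\le C\eta^2$ for some $\eta>0$. Then:*

1. *$a:=\mathbb E\int\Delta\,d\pi\le C\eta$.*
2. *If the variables $Z_Q$, $Q\in\mathcal Q(\eta)$, are light given $\mathcal F$, and $Q^*$ is the cell containing $x^*$, then $\mathbb EZ_{Q^*}^2\le C$.*

*Proof.* Consider only cells that meet $D$, and let $u_Q=\inf_{Q\cap D}\Delta/\eta$. By (5) and Lemma 1,
$$\mathbb E\sum_Qe^{-u_Q}\le C\sum_{i\ge1}e^{1-i}\,i^\kappa\,\mathbb EN(i\eta)\le C.$$
Combining (6) with the elementary inequality $p\log(e/p)\le pu+e^{-u}$ gives
$$\mathbb EZ_{Q^*}^2\le C\,\mathbb E\sum_Q\big(\pi(Q)u_Q+e^{-u_Q}\big)\le C(1+a/\eta). \tag{12}$$
As in (4), $a=\mathbb Eg(x^*)$ for $g=f-\mathbb E[f\mid\mathcal F]$. Apply (12) to the suprema from Lemma 4(2). Cauchy–Schwarz then gives $a\le C\eta\sqrt{1+a/\eta}$. Since $a$ is finite, $a\le C\eta$. Substituting this into (12) proves part 2. ∎

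Now take $\eta=n^{-\alpha}$. Apply Lemma 2 with $m=0$ and $L=n$ to each cell of $\mathcal Q(\eta)$. Summing gives
$$\mathbb E\sigma_n^2(x^*)\le C(\eta^2+\eta^{-\kappa}/n)\le C\eta^2.$$
Lemma 6 with $\mathcal F=\mathcal F_n$ yields $a_n\le Cn^{-\alpha}$. ∎

## Appendix C. Proof of Theorem 2

Throughout, $D=[0,1]^d$ and $\nu\ne2$. We first show that the peak of $f$ is not too sharp. Write $\delta_hg(x)=g(x+he_1)+g(x-he_1)-2g(x)$.

**Lemma 7.** *For $0<h\le1$, $\ \mathbb E|\delta_hf(x^*)|\le Ch^{\min\{\nu,2\}}$.*

*Proof.* Choose $J$ with $2^{-J-1}<h\le2^{-J}$. Realize $f$ as a sum $f_0+\dots+f_J$ of independent stationary GPs. For $j<J$, the spectral density of $f_j$ is $S$ restricted to $2^j\le1+|\omega|<2^{j+1}$. For $j=J$, it is $S$ restricted to $1+|\omega|\ge2^J$.

On band $j$, the multiplier $2\cos(h\omega_1)-2$ of $\delta_h$ has modulus at most $16(2^jh)^2$. Put $b_j=2^{-j\nu}(2^jh)^2$. By (1),
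$$\operatorname{Var}\delta_hf_j(x)\le Cb_j^2,\qquad \operatorname{Var}\big(\delta_hf_j(x)-\delta_hf_j(x')\big)\le Cb_j^2(2^j|x-x'|)^{2\beta}.$$
By chaining, $\sup_Q|\delta_hf_j|/b_j$ is light for each cell $Q$ of side $2^{-j}$. By independence, it is also light given the $\sigma$-field $\mathcal F$ generated by $f_0,\dots,f_{j-1}$.

Given this $\mathcal F$, the covariance of $f$ is dominated by $k$, and its variance is at most $C2^{-2j\nu}$. Lemma 6(2) with $\eta=2^{-j\nu}$ gives $\mathbb E|\delta_hf_j(x^*)|\le Cb_j$. Finally, $\sum_{j\le J}b_j\le Ch^{\min\{\nu,2\}}$ because $\nu\ne2$. ∎

Say that $x$ is *$\epsilon$-bad* for $g$ if $\max_Dg-g(x)\ge\epsilon$.

**Lemma 8.** *Let $\hat x\in D$ and $\psi\in H$ be determined by $y_1,\dots,y_n$ and the algorithm's internal randomness. Suppose that, with probability at least $p$, one of the following holds:*

- *$\hat x$ is $\epsilon$-bad for $f$;*
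- *$\|\psi\|_n^2\le C_0$, and $\hat x$ is $\epsilon$-bad for $f+\psi$ or for $f-\psi$.*

*Then $\mathbb E\Delta(\hat x)\ge\epsilon p^2e^{-C_0}/9$.*

*Proof.* Let $P=\mathbb P(\Delta(\hat x)\ge\epsilon)$. Condition on the observations and the internal randomness, and apply (8) with the norm (3). Averaging and Jensen's inequality give $p\le P+2e^{C_0/2}\sqrt P\le3e^{C_0/2}\sqrt P$. ∎

**A Good Event** The probability $p_0=\mathbb P(x^*\in[\frac13,\frac23]^d)$ is positive. Indeed, let $z$ be the center of the cube. For large $u$, the maximizer of $f+uk_z$ lies in this set with positive probability, and the laws of $f+uk_z$ and $f$ are equivalent.

For $h\le1/12$, put $\epsilon=h^{\min\{\nu,2\}}$. By Lemmas 5 and 7, there is a constant $A$, independent of $h$, such that
$$G=\big\{x^*\in[\tfrac13,\tfrac23]^d,\ \ |\delta_hf(x^*)|\le A\epsilon,\ \ \Gamma\le A\big\}$$
has probability at least $p_0/2$. On $G$, the points $x^\pm=x^*\pm he_1$ lie in $D$. Their gaps are nonnegative and sum to $-\delta_hf(x^*)$, so $\Delta(x^\pm)\le A\epsilon$.

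**Rough Kernels: the Cost of Noise** Let $\nu<2$. Fix $t\le T$, and set $\hat x=x_t$ and $\psi=-(A+1)\epsilon\chi_{\hat x,h}$. This function vanishes at one of $x^\pm$. On $G$, therefore, $\hat x$ is $\epsilon$-bad for $f+\psi$. By (3) and (9),
$$\|\psi\|_n^2\le C\big(1+\epsilon^2\,\#\{s\le n:|x_s-\hat x|_\infty<h\}\big). \tag{13}$$
With $n=t-1$ and $h=T^{-1/(2\nu)}/12$, this is at most $C$. Lemma 8 gives
$$\mathbb Er_t\ge c/\sqrt T\qquad(t\le T). \tag{14}$$

**Rough Kernels: the Second Batch** Now let $B<t\le2B$ and $n=B$, with $\hat x$ and $\psi$ defined in the same way. Under a standard map, $x_t$ uses only $y_1,\dots,y_B$, and the points $x_1,\dots,x_B$ are independent of $f$. Take
$$h=1\big/\big(q_0\lceil B^{1/(2\nu+d)}\rceil\big),$$
where the integer constant $q_0\ge12$ is large enough that $\sqrt{A\epsilon}\le1/24$. The cells of $\mathcal Q(\epsilon)$ then have side $h$. Also $Bh^d\epsilon^2\le1$ and $\epsilon\ge cB^{-\alpha}$.

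We claim that $\mathbb P(x^*\in Q^+)\le Ch^d$ for each cell centered in $[\frac14,\frac34]^d$. This follows from stationarity (compare Samorodnitsky & Shen, 2013). Let $E_z$ be the event that every maximizer of $f$ over $z+[-\frac14,\frac14]^d$ lies in $z+(-h,h)^d$. Its probability does not depend on $z$. If $2h\le|z-z'|_\infty\le1/8$, then $E_z$ and $E_{z'}$ are disjoint, since otherwise each of the two maxima would strictly exceed the other. There are $ch^{-d}$ points with such pairwise distances, so $\mathbb P(E_z)\le Ch^d$. As $x^*\in Q^+$ implies $E_z$ for the center $z$ of $Q$, the claim follows.

Call a cell *crowded* if its center lies in $[\frac14,\frac34]^d$ and is within sup-distance $2h$ of more than $A'Bh^d$ of the points $x_1,\dots,x_B$. There are at most $5^d/(A'h^d)$ crowded cells. Condition on these points and sum (10) over the crowded cells. By Cauchy–Schwarz, the claim, (5) and Lemma 1,
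$$\mathbb P(\text{some crowded cell meets }\{\Delta<\epsilon\})\le C/\sqrt{A'}.$$
Choose the constant $A'$ so that this is at most $p_0/4$, and remove this event from $G$.

On the remaining event, suppose $\Delta(\hat x)<\epsilon$. Then $|\hat x-x^*|\le1/24$, so the cell containing $\hat x$ is centered in $[\frac14,\frac34]^d$. That cell is not crowded, so (13) is at most $C$. Lemma 8 gives
$$\mathbb Er_t\ge cB^{-\alpha}\qquad(B<t\le2B). \tag{15}$$
Every algorithm has $\mathbb ER_B=B\,\mathbb Ef^*$ under a standard map, and $\mathbb Ef^*>0$. Together with (14) and (15), this proves both parts of the theorem for $\nu<2$.

**Smooth Kernels** Let $\nu>2$, which includes the SE kernel. Since $\mathbb ER_T\ge B\,\mathbb Ef^*$, it suffices to prove $\mathbb ER_T\ge c\sqrt T$ for large $T$. We may assume $\mathbb ER_T\le\sqrt T$. Take $h=T^{-1/4}$, so that $\epsilon=T^{-1/2}$. Remove from $G$ the event $R_T>4\sqrt T/p_0$, which has probability at most $p_0/4$.

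Let $c_0=\int\omega_1^2S(\omega)\,d\omega$, and define
$$\varphi_z(x)=\partial_{z_1}k(x,z)=\int\omega_1\sin(\omega\cdot(x-z))\,S(\omega)\,d\omega .$$
Then $\|\varphi_z\|^2=c_0$ and $|\varphi_z(x)|\le C|x-z|$. Moreover, $\partial_1\varphi_z\ge c_0/2$ within a fixed distance of $z$.

Fix $t\le T$, and set $n=t-1$, $\hat x=x_t$ and $\psi=2(A+1)c_0^{-1}h\,\varphi_{\hat x}$. On the remaining event, suppose $\Delta(\hat x)<\epsilon$. Lemma 5 gives $|\hat x-x^*|^2\le A\epsilon$ and
$$\sum_{s\le n}|x_s-\hat x|^2\le2AR_T+2TA\epsilon\le C\sqrt T.$$
Hence $\|\psi\|_n^2\le Ch^2(1+\sqrt T)\le C$.

For large $T$, the derivative bound gives $\psi(x^+)-\psi(x^-)\ge2(A+1)\epsilon$. So one of $\psi(x^+)-\psi(\hat x)$ and $\psi(\hat x)-\psi(x^-)$ is at least $(A+1)\epsilon$. Accordingly, $\hat x$ is $\epsilon$-bad for $f+\psi$ or for $f-\psi$. Lemma 8 gives $\mathbb Er_t\ge c/\sqrt T$, and summing over $t$ completes the proof. ∎
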